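# On the Latency of Multi-Class Erasure-Coded Storage with Exponential Service: Resource Pooling and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a storage system with $n$ identical servers and $R$ data classes, where class $i$ uses an $(n,k_i)$ MDS code. Arrivals are Poisson, service times are independent and exponential, and every request is sent to all servers. Kumar, Tandon and Clancy bounded the average latency of each class in this model. For nontrivial codes, their upper bounds become infinite below capacity and their lower bounds stay finite at capacity. For First-Come-First-Serve (FCFS) and preemptive priority scheduling, we prove explicit bounds on the whole stability region. They show that the latency equals that of a single pooled M/G/1 queue up to an additive error, which stays bounded as the load approaches capacity with a fixed traffic mix. This requires redundancy ($k<n$) in at least one class under FCFS, and in the class under study under preemptive priority. No such result holds in general for non-preemptive priority: we construct a three-class system with $(3,2)$ codes that is unstable strictly below capacity.

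**Index Terms:** Erasure codes, distributed storage, fork-join queues, latency, priority scheduling, heavy traffic.

## I. Introduction

Erasure codes protect a distributed storage system (DSS) against disk failures, and they also give it a choice of where to read. With an $(n,k)$ Maximum-Distance-Separable (MDS) code, a request can be sent to all $n$ servers and withdrawn once $k$ have responded. The resulting $(n,k)$ fork-join queue is a standard model of download latency [2].

A provider usually stores several kinds of data on the same servers, with different sizes, access rates and codes. Kumar, Tandon and Clancy [1] modeled this by the $(n,k_1,\dots,k_R)$ fork-join system. Their main theorems bound the average latency of each class under FCFS, preemptive priority and non-preemptive priority scheduling.

These bounds leave the latency of a busy system undetermined. The upper bounds come from blocking every server that finishes early, which wastes capacity. For a $(14,10)$ code they apply only below about $61\%$ of capacity. The lower bounds treat the $k_i$ stages of a request as if they did not compete for servers. If $1<k_r<n$ for all $r$, they remain bounded up to capacity.

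We compare the DSS with one server that has the combined speed of all $n$ servers. The contributions, all for the Poisson and exponential model of [1], are as follows.

- For FCFS and preemptive priority, we give closed-form upper and lower bounds for every class, every choice of codes and every stable load (Theorems 1 and 2).
- Under the redundancy condition in the abstract, the gap between the bounds stays bounded as the load approaches capacity with a fixed traffic mix. This gives the exact heavy-traffic latency with an $O(1)$ remainder (Corollary 1).
- We prove that non-preemptive priority can lose capacity (Theorem 3). The stability condition given for this policy in [1, Lemma 1] is therefore not sufficient.

## II. Related Work

For one class, Joshi, Liu and Soljanin [2] introduced the split-merge upper bound and the stage-by-stage lower bound. Later bounds use tandem queues [3] or the system without cancellation [4]. Gao, Iravani and Perry [5] recently proved single-class stability results that allow unequal servers. For identical servers their condition is the case $R=1$ of our Lemma 2. For several classes, the closest latency bounds we know are those of [1], whose FCFS versions also appear in the monograph [6].

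Stolyar [7] studies multi-class FCFS systems with cancellation in a many-server limit, using the workload description that we also use. Cardinaels, Borst and van Leeuwaarden [8] prove heavy-traffic pooling for replication, where one completed copy suffices. Anton et al. [9] show that priorities can destabilize a replication system whose job types use different sets of servers. In our example all jobs use all servers, and all servers follow the same priority order.

Our starting point is work decomposition, as used for multiserver queues in [10], [11]. The additive bounds of [11] rely on all servers being busy once enough jobs are present, which fails here (Example 1). We also use exponential test functions [12], the steady-state drift method [13], and the correction of a test function by the solution of a Poisson equation, as in [14]. The main new step is a bound on the work present when a server is idle that does not grow near capacity.

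## III. System Model

There are $n\ge2$ servers and $R$ classes. Jobs of class $r$ arrive in a Poisson process of rate $\lambda_r>0$, and each job places one task at every server. A task takes an exponential time of rate $\mu_r$. Arrival processes and task times are independent. A job departs when $k_r$ of its tasks are complete, and its other tasks are cancelled at no cost. In [1], $\mu_r=k_rf\mu/l_r$, where $l_r$ is the file size and $f\mu$ is the speed of a server.

A server works whenever it holds a task. Under FCFS it serves its oldest task. Under priority scheduling it serves the oldest task of the lowest-numbered class that it holds. The preemptive policy (PQ) applies this rule at all times. The non-preemptive policy applies it only when the server is free, that is, idle or just released by a completion or cancellation.

**Example 1.** With a $(3,2)$ code, one server may complete its task of every job present before the others complete any. That server is then idle while arbitrarily many jobs wait.

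**Definition 1.** The system is *stable* if its mean return time to the empty state is finite. In that case $T^i_{\mathcal P}$ is the steady-state mean time from arrival to departure of a class-$i$ job under policy $\mathcal P$.

Under PQ, classes $1,\dots,i$ do not depend on the others. We define $T^i_{\rm PQ}$ whenever this subsystem is stable.

## IV. Preliminaries

### A. The Pooled Single-Server System

Set
$$\alpha_r=\frac{k_r}{n},\qquad \rho_r=\frac{\lambda_r}{\mu_r},\qquad b_r=\frac{k_r}{n\mu_r},$$
$$\sigma_i=\sum_{r\le i}\lambda_rb_r,\qquad A_i=\sum_{r\le i}\lambda_rb_r^2\,\frac{k_r+1}{2k_r},\qquad B_i=\sum_{r\le i}\lambda_rb_r^2 .$$
Empty sums are zero, and $B_i/2\le A_i\le B_i$. We call $\sigma_R$ the *load*.

While $m$ servers work on a class-$r$ job, its tasks complete at rate $m\mu_r$. Measured against the total service that the job has received, its completions therefore form a Poisson process of rate $\mu_r$. Its total service divided by $n$ is thus an Erlang variable $\beta_r$ with $k_r$ phases and mean $b_r$.

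The *pooled system* is the M/G/1 queue with service times $\beta_r$. Its latencies are [15]
$$P^i_{\rm FCFS}=b_i+\frac{A_R}{1-\sigma_R},\qquad 
P^i_{\rm PQ}=\frac{b_i}{1-\sigma_{i-1}}+\frac{A_i}{(1-\sigma_{i-1})(1-\sigma_i)}. \tag{1}$$

### B. Drift Relations

Let $\mathcal L$ be the generator of the Markov process under study. Unconditioned expectations are stationary unless stated otherwise. We use two standard consequences of Dynkin's formula. It applies because each of our test functions is dominated on a bounded time interval by an integrable function of the input.

**(D1)** Suppose $h,u,u'\ge0$ and $\mathcal Lh\le u'-u$. Starting from the empty state,
$$\int_0^tE\,u(s)\,ds\le h(\text{empty})+\int_0^tE\,u'(s)\,ds .$$
If the system is stable, the renewal-reward theorem gives $Eu\le Eu'$.

**(D2)** If $\mathcal Lh$ and the increment of $h$ over unit time are integrable in steady state, then $E\mathcal Lh=0$. Indeed, an integrable difference of identically distributed variables has mean zero, by truncation. This covers our quadratic test functions as soon as the mean work is finite.

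### C. Work Decomposition

We define the work $V$ in two settings.

- Under FCFS, take $i=R$. Let $V$ be the total service still to be received by the jobs present, divided by $n$.
- Under PQ, keep only classes $1,\dots,i$. Let $V=V^i$ be the sum over $r\le i$ of the number of class-$r$ completions still needed, divided by $n\mu_r$.

Let $I$ be the fraction of servers holding no task of classes $1,\dots,i$. In a stable system, service is delivered at the rate at which it is demanded, so
$$EI=1-\sigma_i>0. \tag{2}$$
Positivity holds because the empty state has positive probability. With $i=R$, (2) also holds under non-preemptive priority.

**Lemma 1.** *Suppose the system is stable and $EV<\infty$, and put $\delta=1-\sigma_i$. Then*
$$EV=\frac{A_i}{\delta}+\frac{E[VI]}{\delta}, \tag{3}$$
*and for $0<\xi\le1/\max_{r\le i}b_r$,*
$$Ee^{-\xi V}\le\frac{3\delta}{\xi B_i}. \tag{4}$$

*Proof.* Under FCFS, $V$ falls at rate $1-I$ and jumps by $\beta_r$ at a class-$r$ arrival. Hence $\mathcal LV^2=2V(I-\delta)+2A_R$.

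Under PQ, $V$ rises by $b_r$ at a class-$r$ arrival and falls by $1/(n\mu_r)$ at a class-$r$ completion. Such completions have mean rate $\lambda_rk_r$. Hence
$$E\mathcal LV^2=2E[V(I-\delta)]+\sum_{r\le i}\lambda_r(b_r^2+b_r^2/k_r).$$
In both cases (D2) gives (3).

Next use $e^x-1\ge x$ for service, and Jensen's inequality with $e^{-x}\ge1-x+x^2/3$ on $[0,1]$ for arrivals. In both cases,
$$\mathcal Le^{-\xi V}\ge\xi e^{-\xi V}\left(\delta-I+\xi B_i/3\right).$$
By (D2), $(\xi B_i/3)Ee^{-\xi V}\le EI=\delta$. ∎

## V. Main Results

The following quantities appear in the error terms.

- $H_i=\sum_{j=n-k_i+1}^n1/j$.
- $K=\min\{\max_rk_r,\;n-1\}$, $\;K_r=\max\{K,k_r\}$ and $c_r=nb_r/K_r$.
- $\gamma=\sum_r\lambda_r(c_r-b_r)$. It is positive exactly when some $k_r<n$.
- $\displaystyle \xi=\frac{\gamma}{12(\sigma_R+\gamma)\max_rc_r}$ and $\displaystyle \xi_i=\frac{(1-\alpha_i)^2\rho_i}{128\,n^2\max_{r\le i}b_r}$.

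### A. Statements

**Lemma 2 (stability).** *Under FCFS, the system is stable if and only if $\sigma_R<1$. Under preemptive priority, classes $1,\dots,i$ are stable if and only if $\sigma_i<1$.*

**Theorem 1 (upper bounds).**

- *FCFS scheduling. If $\sigma_R<1$, then for every class $i$,*
$$T^i_{\rm FCFS}\le\frac{n}{n-k_i+1}\left(b_i+\frac{B_R}{1-\sigma_R}\right). \tag{5}$$
*If also $k_r<n$ for at least one class $r$, then*
$$T^i_{\rm FCFS}\le\frac{H_i}{\mu_i}+\frac{A_R}{1-\sigma_R}+\frac1\xi\ln\frac7{\xi B_R}. \tag{6}$$

- *Preemptive priority scheduling. If $\sigma_i<1$, then*
$$T^i_{\rm PQ}\le\frac{n}{n-k_i+1}\left(\frac{b_i}{1-\sigma_{i-1}}+\frac{B_i}{(1-\sigma_{i-1})(1-\sigma_i)}\right), \tag{7}$$
*and the factor $n/(n-k_i+1)$ can be omitted when $\rho_i\ge1-\sigma_{i-1}$. If $\sigma_i<1$ and $k_i<n$, then*
$$T^i_{\rm PQ}\le P^i_{\rm PQ}+\frac1{\lambda_ib_i}\left[\frac1{\xi_i}\ln\frac{12}{\xi_iB_i}+\frac1{1-\alpha_i}\left(b_i+\frac{11B_{i-1}}{1-\sigma_{i-1}}\right)\right]. \tag{8}$$

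**Theorem 2 (lower bounds).** *For all codes, the following hold.*

- *FCFS scheduling. If $\sigma_R<1$, then*
$$T^i_{\rm FCFS}\ge P^i_{\rm FCFS}-\frac{B_R-A_R}{\lambda_ib_i}. \tag{9}$$
- *Preemptive priority scheduling. If $\sigma_i<1$, then*
$$T^i_{\rm PQ}\ge P^i_{\rm PQ}-\frac{B_i-A_i}{\lambda_ib_i(1-\sigma_{i-1})}. \tag{10}$$

**Corollary 1.** *Fix $n$, the codes, the service rates and the ratios of the arrival rates.*

- *If some $k_r<n$, then $T^i_{\rm FCFS}=P^i_{\rm FCFS}+O(1)$ for every $i$ as $\sigma_R\uparrow1$.*
- *If $k_i<n$, then $T^i_{\rm PQ}=P^i_{\rm PQ}+O(1)$ as $\sigma_i\uparrow1$.*

*Proof.* The arrival rates converge to positive limits, and $1-\sigma_{i-1}\ge\lambda_ib_i$. So the error terms in (6) and (8)–(10) have finite limits. ∎

**Theorem 3 (non-preemptive priority).** *There are constants $\eta,\varepsilon_0,\delta_0\in(0,1/2)$ with the following property. Let*
$$n=R=3,\quad k_1=k_2=k_3=2,\quad \mu_1=\mu_2=1,\quad \mu_3\le\varepsilon_0,\quad \lambda_1=\tfrac1{16},\quad\lambda_2=\tfrac{15}{16}-\eta .$$
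*Under non-preemptive priority, the system is unstable for every $\lambda_3$ such that $1-\delta_0\le\sigma_3<1$.*

### B. Proofs for FCFS Scheduling

The priority results are proved in the appendices. Here write $\sigma,A,B$ for $\sigma_R,A_R,B_R$, and put $\delta=1-\sigma$.

Let $W_j$ be the time until server $j$ is rid of all jobs now present. Later arrivals do not affect these jobs. Write $\bar W=\frac1n\sum_jW_j=V$ and $D=\max_jW_j-\bar W$.

The vector $W$ is a Markov process whose positive coordinates fall at unit rate between arrivals. Suppose a class-$r$ job arrives with task times $X_1,\dots,X_n$. Let $\tau_1\le\dots\le\tau_{k_r}$ be the $k_r$ smallest values of $W_j+X_j$. The job's latency is $\tau_{k_r}$, and the new state is
$$W_j'=\max\{W_j,\ \min(W_j+X_j,\ \tau_{k_r})\}. \tag{11}$$
Server $j$ works on this job during $[W_j,W_j')$ and completes its task at rate $\mu_r$ while doing so. The compensation formula therefore gives, for $\psi\ge0$,
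$$E\Big[\sum_j\int_{W_j}^{W_j'}\psi(u)\,du\,\Big|\,W\Big]=\frac1{\mu_r}E\Big[\sum_{s\le k_r}\psi(\tau_s)\,\Big|\,W\Big]. \tag{12}$$

At least $n-K$ coordinates of $W$ equal the maximum. This is trivial if $K=n-1$ or the system is empty. Otherwise, the last of the present jobs to depart has at least $n-K$ tasks cancelled when it departs. Let $J_r$ be a set of $K_r$ servers with the smallest workloads. Since $K_r\ge K$,
$$W_j=\bar W+D\quad\text{for all }j\notin J_r. \tag{13}$$

**Lemma 3.** *Let $J$ be a set of $m\ge k_r$ servers determined by $W$, and let $\psi$ be convex and nonincreasing. For a class-$r$ arrival,*
$$E\Big[\sum_{s\le k_r}\psi(\tau_s)\,\Big|\,W\Big]\ge\frac{k_r}m\sum_{j\in J}\psi\Big(W_j+\frac{k_r}{m\mu_r}\Big).$$

*Proof.* Let $j_s$ be the server in $J$ with the $s$-th smallest task time. Since $\psi$ is nonincreasing, $\sum_s\psi(\tau_s)\ge\sum_{s\le k_r}\psi(W_{j_s}+X_{j_s})$. Each $j_s$ is uniform on $J$ and independent of the value $X_{j_s}$. Also,
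$$\frac1{k_r}\sum_{s\le k_r}EX_{j_s}=\frac1{k_r\mu_r}\sum_{u=0}^{k_r-1}\frac{k_r-u}{m-u}\le\frac{k_r}{m\mu_r}.$$
Jensen's inequality completes the proof. ∎

#### 1) Proof of Lemma 2 and of (5)

Necessity of $\sigma<1$ is (2), so assume $\sigma<1$. Let $\bar\tau_r(W)$ be the conditional mean of $\frac1{k_r}\sum_s\tau_s$ for a class-$r$ arrival. For $h=\frac1{2n}\sum_jW_j^2$, (12) gives
$$\mathcal Lh=-\bar W+\sum_r\lambda_rb_r\bar\tau_r(W). \tag{14}$$
Lemma 3, with $\psi(u)=-u$ and $J$ the set of all servers, gives
$$\bar\tau_r(W)\le\bar W+b_r. \tag{15}$$
Thus $\mathcal Lh\le B-\delta\bar W$.

By (D1), the time averages of $E\bar W$ are bounded. For large $x$, the event $\max_jW_j\le x$ therefore has time-average probability at least $1/2$. From such a state, the system is empty $x$ time units later with probability at least $e^{-x\sum_r\lambda_r}$. So the empty state has positive long-run probability, and the system is stable. Now (D1) gives
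$$E\bar W\le B/\delta. \tag{16}$$

The $n-k_i+1$ servers that hold a class-$i$ job until it departs have $W_j'\ge\tau_{k_i}$. Hence $(n-k_i+1)\tau_{k_i}\le n(\bar W+\beta_i)$. Poisson arrivals see the stationary law, so (16) gives (5). ∎

#### 2) Proof of (6)

Assume $\gamma>0$. An arriving job finishes within $\max_jW_j$ plus the $k_i$-th smallest of its task times. With (3), this gives
$$T^i_{\rm FCFS}\le\frac{H_i}{\mu_i}+\frac A\delta+ED+\frac{E[\bar WI]}\delta. \tag{17}$$
We bound the last two terms. Since $b_r\le c_r$ and $\sum_r\lambda_rc_r=\sigma+\gamma$, the definition of $\xi$ gives
$$B\le\sum_r\lambda_rc_r^2\le\frac\gamma{12\xi},\qquad \xi c_r\le\frac1{12},\qquad\xi B\le\frac1{12}. \tag{18}$$

*The imbalance.* Apply Lemma 3 with $\psi(u)=-u$ and $J=J_r$. By (13),
$$\bar\tau_r(W)\le\bar W-(n/K_r-1)D+c_r .$$
Then (14) gives $\mathcal Lh\le\sum_r\lambda_rb_rc_r-\gamma D$. By (D1) and (18),
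$$ED\le\frac1{12\xi}. \tag{19}$$

*The work seen by an idle server.* We claim that
$$\frac{E[\bar WI]}\delta\le\frac1\xi\ln\frac6{\xi B}. \tag{20}$$
If $\delta>\gamma/2$, then (3), (16) and (18) bound the left side by $(B-A)/\delta\le B/\gamma\le1/(12\xi)$, which suffices.

Suppose $\delta\le\gamma/2$, and define
$$F=\frac1n\sum_je^{-2\xi W_j},\qquad\Psi=e^{\xi\bar W}F .$$
Between arrivals, $dF/dt=2\xi(F-I)\le2\xi(1-I)F$, because $F\le1$. Also $d\bar W/dt=-(1-I)$. Hence $d\Psi/dt\le\xi\Psi$.

At a class-$r$ arrival, use (12), Lemma 3 with $\psi(u)=e^{-2\xi u}$ and $J=J_r$, and then (13):
$$\begin{aligned}E[F-F'\mid W]&\ge2\xi c_re^{-2\xi c_r}\,\frac1n\sum_{j\in J_r}e^{-2\xi W_j}\\&\ge2\xi c_re^{-2\xi c_r}\Big(F-\big(1-\tfrac{K_r}n\big)e^{-2\xi\bar W}\Big)\\&\ge2\xi c_r(1-2\xi c_r)F-2\xi(c_r-b_r)e^{-2\xi\bar W}.\end{aligned}$$

By (11), every $W_j'$ is nondecreasing in every task time. So $\beta_r=\bar W'-\bar W$ is nondecreasing in the task times, and $F'$ is nonincreasing in them. Oppositely monotone functions of independent variables have nonpositive covariance (Harris's inequality). Put $M_r=Ee^{\xi\beta_r}$, which satisfies $1\le M_r\le(1-\xi b_r)^{-1}\le1+\xi b_r+2\xi^2b_r^2$. Then
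$$E[\Psi'\mid W]\le e^{\xi\bar W}M_rE[F'\mid W]\le e^{\xi\bar W}\big(M_rF-E[F-F'\mid W]\big).$$
Summing over the classes and using (18),
$$\mathcal L\Psi\le\xi\Big(\delta-2\gamma+2\xi B+4\xi\sum_r\lambda_rc_r^2\Big)\Psi+2\xi\gamma e^{-\xi\bar W}\le-\xi\gamma\Psi+2\xi\gamma e^{-\xi\bar W}.$$
Since $F\ge I$, (D1) and (4) give
$$E[Ie^{\xi\bar W}]\le E\Psi\le2Ee^{-\xi\bar W}\le\frac{6\delta}{\xi B}.$$
By (2), $I/\delta$ is a probability density with respect to the stationary law. Jensen's inequality under this density proves (20).

Finally, insert (19) and (20) in (17) and use $6e^{1/12}<7$. ∎

#### 3) Proof of (9)

Put $e_r=E\bar W+b_r-E\bar\tau_r$, which is nonnegative by (15). Apply (D2) to (14), and then use (3):
$$\sum_r\lambda_rb_re_r=B-\delta E\bar W\le B-A .$$
Therefore
$$T^i_{\rm FCFS}\ge E\bar\tau_i=E\bar W+b_i-e_i\ge\frac A\delta+b_i-\frac{B-A}{\lambda_ib_i}.\qquad∎$$

## VI. Quantitative Results and Discussion

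### A. Comparison with Earlier Bounds

The upper bounds of [1] require $\sum_r\rho_rH_r<1$, summed over the relevant classes. Since $H_r>\alpha_r$ when $k_r>1$, this excludes part of the stability region unless all those classes are replicated.

In the lower bounds of [1], each load factor in a denominator is at least $1-\sum_r\rho_r/(n-k_r+1)$. If $1<k_r<n$ for all $r$, then $1/(n-k_r+1)<\alpha_r$, so those bounds stay finite at capacity.

The table evaluates the bounds for one class with a $(14,10)$ code and $b_1=1$. FCFS and PQ coincide here, so we show the best upper bound in Theorem 1.

| Load | Lower bound of [1] | Theorem 2 | Pooled value (1) | Theorem 1 | Upper bound of [1] |
|---|---|---|---|---|---|
| 0.9 | < 2.02 | 5.5 | 5.95 | 10 | not valid |
| 0.99 | < 2.02 | 55 | 55.45 | 100 | not valid |
| 0.999 | < 2.02 | 550 | 550.45 | 906 | not valid |
| 0.9999 | < 2.02 | 5500 | 5500.45 | 5856 | not valid |

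Our additive constants are not optimized, and the errors in (8)–(10) are large for a class with a small share of the load. For such a class, or in light traffic, the earlier bounds can be better.

Lemma 2 also corrects the FCFS condition in [1, Lemma 1]. For two classes with equal arrival rates and file sizes and $(k_1,k_2)=(1,5)$, that condition reads $\sigma_2<5/9$. The system is in fact stable for all $\sigma_2<1$.

### B. Impact of the Code Rate

At fixed file size, $b_r=l_r/(nf\mu)$ does not depend on $k_r$. The codes enter (1) only through the factors $(k_r+1)/(2k_r)$. By Corollary 1, increasing any $k_r$ within $\{1,\dots,n-1\}$ therefore lowers the FCFS latency of every class at loads sufficiently close to one.

Some redundancy is necessary for Corollary 1. If every $k_r=n$, then under FCFS each server is an M/G/1 queue with mean waiting time $B_R/(1-\sigma_R)$, and $B_R>A_R$. On the other hand, one class with one parity fragment is enough to pool the servers for all classes.

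## VII. Conclusions

With Poisson arrivals and exponential service, the multi-class fork-join system is stable up to capacity under FCFS and preemptive priority. Under the redundancy conditions of Corollary 1, its heavy-traffic latency is the pooled M/G/1 value plus a bounded error. Non-preemptive priority can be unstable below capacity. We have not determined the stability region of that policy or improved its latency bounds, and both problems remain open.

## Appendix A: Preemptive Priority Scheduling

### A. Monotonicity and the Higher Classes

Let $Q_{j,r}$ be the number of class-$r$ tasks at server $j$. Jobs of a class depart in order, and each server holds the newest jobs of that class. Hence $(Q_{j,r})$ is a Markov chain. The oldest class-$r$ job has fewer than $k_r$ completions, so the largest $n-k_r+1$ values of $Q_{\cdot,r}$ all equal the number of class-$r$ jobs. The number of class-$r$ completions still needed is the sum of the $k_r$ smallest values. In particular, $V^i$ is increasing in the state.

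Drive the chain by the arrivals and by an independent Poisson clock of rate $\mu_r$ for each pair $(j,r)$. A ring has no effect if server $j$ holds a task of a class before $r$. Otherwise it replaces $Q_{j,r}$ by $(Q_{j,r}-1)^+$, and then caps every entry of $Q_{\cdot,r}$ at the $k_r$-th smallest entry.

All these maps preserve the coordinatewise order. Arrivals increase the state and rings decrease it. So the state at time $t$ is increasing in the initial state and the arrival points, and decreasing in the clock points.

The Harris–FKG inequality [16, Theorem 20.4] states that two square-integrable functions of a Poisson process have nonnegative covariance if both increase with the points in a given set and decrease with the points outside it. Letting $t\to\infty$ and truncating gives the following.

**(A)** In steady state, two nonnegative increasing functions of the state have nonnegative covariance whenever it is defined.

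Fix $i$. Assume inductively that classes $1,\dots,i-1$ are stable and that
$$v_{i-1}:=EV^{i-1}\le\frac{B_{i-1}}{1-\sigma_{i-1}}. \tag{21}$$
For $i=1$ there is nothing to assume. Call the state $e$ of these classes the *environment*. Let $a_j(e)=1$ if server $j$ holds none of their tasks, and $a_j(e)=0$ otherwise.

**Lemma 4.** *There are increasing functions $g_j\ge0$ of the environment such that*
$$\mathcal Lg_j=a_j-(1-\sigma_{i-1}),\qquad \frac1n\sum_jg_j\le V^{i-1},\qquad Eg_j\le v_{i-1}.$$
*A class-$r$ arrival changes $g_j$ by at most $nb_r$, and a class-$r$ completion changes it by at most $1/\mu_r$.*

*Proof.* Let $p_j(t,e)$ be the probability that $a_j=0$ at time $t$, starting from $e$. Define
$$g_j(e)=\int_0^\infty\big[p_j(t,e)-p_j(t,\text{empty})\big]\,dt .$$
By monotonicity, $g_j$ is nonnegative and increasing.

We have $\mathcal LV^{i-1}=\sigma_{i-1}-\frac1n\sum_j(1-a_j)$. Apply Dynkin's formula to ordered copies started from $e\le e'$:
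$$\frac1n\sum_j\int_0^t[p_j(s,e')-p_j(s,e)]\,ds\le V^{i-1}(e')-V^{i-1}(e).$$
Every summand is nonnegative, and every transition joins comparable states. This proves finiteness, the bound on the sum and the bounds on the jumps. Symmetry gives $Eg_j\le v_{i-1}$.

The generator applied to the integral truncated at time $t$ equals $p_j(t,e)-(1-a_j(e))$. By (2) and symmetry, $p_j(t,e)\to\sigma_{i-1}$. Each state has finitely many transitions, so we may pass to the limit. ∎

In the rest of this appendix, $\lambda,\mu,k,\alpha,\rho,b$ refer to class $i$. Write
$$Q_j=Q_{j,i},\quad\bar Q=\frac1n\sum_jQ_j,\quad N=\max_jQ_j,\quad\delta=1-\sigma_i,\quad\kappa=(1-\alpha)\rho .$$
Then $\rho-(1-\sigma_{i-1})=\kappa-\delta$, and
$$V^i-V^{i-1}=bN-\frac{N-\bar Q}\mu\le b\bar Q. \tag{22}$$

### B. Proof of Lemma 2 and of (7)

Necessity is (2), so assume $\delta>0$. Let
$$h=\frac1n\sum_j\left[\frac{Q_j(Q_j+1)}{2\mu}+Q_jg_j\right]-(1-\alpha)\frac{N(N+1)}{2\mu}.$$
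This is nonnegative, because at least $n-k$ of the $Q_j$ equal $N$. Its drift has four parts.

- Class-$i$ arrivals contribute at most $\rho(\bar Q+1)+\lambda V^{i-1}-\kappa(N+1)$.
- The environment contributes $\frac1n\sum_ja_jQ_j-(1-\sigma_{i-1})\bar Q$.
- The decrease of $Q_j$ at a completing server contributes at most $-\frac1n\sum_ja_jQ_j$.
- At a departure, $n-k$ further queues drop from $N$ to $N-1$. This lowers the first term of $h$ by at least $(1-\alpha)N/\mu$, which offsets the change in the last term.

Adding these,
$$\mathcal Lh\le\lambda(b+V^{i-1})-\delta\bar Q-\kappa(N-\bar Q).$$
By (D1) and (21), the mean number of jobs has bounded time averages. The chain is irreducible on the states reachable from the empty state, so it is positive recurrent. Moreover,
$$\delta E\bar Q+\kappa E[N-\bar Q]\le\lambda(b+v_{i-1}). \tag{23}$$

By (22) and (23), $\delta(v_i-v_{i-1})\le\lambda b(b+v_{i-1})$. Hence
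$$\delta v_i\le(1-\sigma_{i-1})v_{i-1}+\lambda b^2\le B_i,$$
which completes the induction.

Little's law gives $T^i_{\rm PQ}=EN/\lambda$, and $(n-k+1)N\le n\bar Q$. Thus (23) gives
$$T^i_{\rm PQ}\le\frac n{n-k+1}\cdot\frac{b+v_{i-1}}\delta .$$
Substituting (21) yields (7). If $\rho\ge1-\sigma_{i-1}$, then $\kappa\ge\delta$. The left side of (23) is then at least $\delta EN$, which removes the factor. ∎

### C. Proof of (8)

Assume $k<n$. Put $b_*=\max_{r\le i}b_r$ and $\theta=\kappa/(16n^2b_*)$, so that $\xi_i=(1-\alpha)\theta/8$. We first show that
$$\frac{E[V^iI]}\delta\le\frac1{\xi_i}\ln\frac{12}{\xi_iB_i}+\frac{10\,v_{i-1}}{1-\alpha}. \tag{24}$$
If $\delta>\kappa/2$, the left side is at most $(B_i-A_i)/\delta\le b_*/\kappa\le1/\xi_i$. This suffices because $\xi_iB_i\le1$.

Suppose $\delta\le\kappa/2$, and let
$$\Psi_j=\exp\{\xi_ibN-\theta(Q_j/\mu+g_j)\}.$$

*Transitions that do not cancel a class-$i$ task at server $j$.* We ignore any decrease of $N$, which only overestimates the drift. The exponent then changes by $\xi_ib-\theta/\mu$ at a class-$i$ arrival, by $\theta/\mu$ at a class-$i$ completion at $j$, and by $-\theta\Delta g_j$ at a transition of the environment. By Lemma 4, the rate-weighted sum of these changes is at most
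$$\xi_i\lambda b-\theta\rho+\theta a_j-\theta(a_j-1+\sigma_{i-1})=\xi_i\lambda b-\theta(\kappa-\delta)\le-\tfrac38\theta\kappa .$$
Each change has absolute value at most $\theta nb_*\le1$, since $\kappa\le\rho\le n$. The rate-weighted sum of the absolute values is at most $2n\theta$: arrivals contribute at most $n\sigma_i\theta$, and each server contributes at most $\theta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, these transitions contribute at most
$$\left(-\tfrac38\theta\kappa+2n^2b_*\theta^2\right)\Psi_j=-\tfrac14\theta\kappa\,\Psi_j$$
to $\mathcal L\Psi_j$.

*Cancellation of a class-$i$ task at server $j$.* Here $Q_j=N$, and both fall by one. Since $g_j\ge0$ and $\theta/\mu\ge2\xi_ib$, the new value of $\Psi_j$ is at most $e^{-\xi_ib(N-1)}$. The increase is at most $\theta/\mu$ times the new value.

Let $d$ be the state-dependent departure rate of class $i$. Each departure cancels $n-k$ tasks. So $\Psi=\frac1n\sum_j\Psi_j$ satisfies
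$$\mathcal L\Psi\le-\tfrac14\theta\kappa\,\Psi+(1-\alpha)\frac\theta\mu\,d\,e^{-\xi_ib(N-1)} .$$
Balance of flow between successive values of $N$ gives $E[d\,\mathbf 1\{N=m+1\}]=\lambda P(N=m)$. Therefore (D1) and symmetry give $E\Psi_j\le4Ee^{-\xi_ibN}$.

By Jensen's inequality, (A), (22) and (4),
$$e^{-\xi_iv_{i-1}}Ee^{-\xi_ibN}\le Ee^{-\xi_i(V^{i-1}+bN)}\le Ee^{-\xi_iV^i}\le\frac{3\delta}{\xi_iB_i}.$$
Let $\mathcal I_j$ be the event that server $j$ holds no task of classes $1,\dots,i$. It has probability $\delta$, and $Q_j=0$ on it. Conditional Jensen's inequality now gives
$$\xi_ib\,E[N\mid\mathcal I_j]-\theta E[g_j\mid\mathcal I_j]\le\ln\frac{12}{\xi_iB_i}+\xi_iv_{i-1}.$$
The event $\mathcal I_j$ is decreasing. By (A), both $E[g_j\mid\mathcal I_j]$ and $E[V^{i-1}\mid\mathcal I_j]$ are at most $v_{i-1}$. Hence
$$\frac{E[V^iI]}\delta=E[V^i\mid\mathcal I_j]\le\frac1{\xi_i}\ln\frac{12}{\xi_iB_i}+\Big(2+\frac8{1-\alpha}\Big)v_{i-1},$$
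which proves (24).

To pass from work to latency, use (22), (23) and Little's law:
$$v_i-v_{i-1}\le\lambda b\,T^i_{\rm PQ}\le v_i-v_{i-1}+\frac{b+v_{i-1}}{1-\alpha}. \tag{25}$$
Also, by (1),
$$\lambda b\,P^i_{\rm PQ}=\frac{A_i}\delta-\frac{A_i-\lambda b^2}{1-\sigma_{i-1}}. \tag{26}$$
By (3), $(1-\sigma_{i-1})v_{i-1}\ge A_{i-1}\ge A_i-\lambda b^2$. Therefore $v_i-v_{i-1}\le\lambda bP^i_{\rm PQ}+E[V^iI]/\delta$. Combining this with (21), (24) and (25) proves (8). ∎

### D. Proof of (10)

The left inequality in (25) uses only (22), so it holds for all codes. By (3), (21) and (26),
$$\lambda b\,T^i_{\rm PQ}\ge\frac{A_i}\delta-\frac{B_i-\lambda b^2}{1-\sigma_{i-1}}=\lambda b\,P^i_{\rm PQ}-\frac{B_i-A_i}{1-\sigma_{i-1}}.\qquad∎$$

## Appendix B: Non-Preemptive Priority Scheduling

We prove Theorem 3. The idea is that the server that is ahead in class 3 receives enough help with class 1 to move further ahead on average. This is impossible in a steady state.

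### A. Setting

Put $\varepsilon=\mu_3$ and $p=\lambda_1=1/16$. Call classes 1 and 2 *high* and class 3 *low*. High jobs arrive at total rate $1-\eta$. Give each server a high Poisson clock of rate $1$ and a low Poisson clock of rate $\varepsilon$. A ring completes the task in service if it is of the corresponding type.

Let $G$ be the number of low jobs present that have one completed task. It rises by one at the first completion of a low job and falls by one at a low departure. The *saturated system* is the same system with an infinite supply of low jobs, so that no server is ever idle.

We measure time and all counts of high jobs or tasks in units of $1/\varepsilon$. Counts of low jobs are not rescaled, and each low clock now has rate one. In these units:

- $X_{j,r}$ is the number of class-$r$ tasks at server $j$, for $r=1,2$, and $X_j=X_{j,1}+X_{j,2}$.
- $N$ is the number of high jobs in the system.

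We fix $\eta$ and let $\varepsilon\to0$. A random $o(1)$ term tends to zero in probability, and "w.h.p." means with probability tending to one. On a bounded horizon, the counts of high arrivals and high rings differ from their means by $O(\sqrt\varepsilon)$ in probability, uniformly over subintervals. In particular, while server $j$ serves high tasks, $X_j$ falls at rate at least $\eta$, up to this error.

### B. One Cycle of the Saturated System

A *cycle* starts, at time $0$ say, with all three servers on low tasks. Let $t$ be the time of the next low departure. The cycle ends at the first time at or after $t$ when all three are again on low tasks.

The server that makes, or has already made, the first completion of the job departing at $t$ is the *leader*, labeled $0$. The other two are the *followers* $j$ and $j'$. Both followers serve that job throughout $[0,t)$.

Let $s$ be the first ring of the leader's low clock. If $G(0)\ge1$, then $s$ and $t$ are independent exponentials of rates $1$ and $2$. If $G(0)=0$, then $s$ and $t-s$ are independent exponentials of rates $3$ and $2$.

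Let $\tau$ be the first time at or after $t$ when some follower has no high task. Both followers serve high tasks on $[t,\tau)$, so
$$\tau\le t+(N(0)+t)/\eta+o(1). \tag{27}$$

**Lemma 5.** *Suppose that either (i) $N(0)=o(1)$, or (ii) $N(0)$ is bounded, $G(0)\ge1$, and the followers hold the same high jobs. Then w.h.p. the cycle contains exactly one low departure. It ends at time $\tau+o(1)$, and $N=o(1)$ both at $\tau$ and at its end. In case (ii), $N\le\varepsilon^{1/4}$ at its end w.h.p.*

*Proof.* Put $D_r=X_{j,r}-X_{j',r}$. Then $D_r(t)=o(1)$. Within a class the queues are nested, and every job is held by at least one follower. Hence $N(\tau)=|D_1(\tau)|+|D_2(\tau)|$. While $D_r>0$, server $j'$ does not hold the oldest class-$r$ job, so it receives no class-$r$ cancellation.

*Class 1.* Let $t'\in[t,\tau]$ be the first time at which some follower has no class-1 task. On $[t,t')$ both followers serve class 1, so $|D_2|$ does not increase. While $D_1>0$, it increases only at high rings of $j'$, and it decreases at every high ring of $j$. Applying this to each excursion, with either sign, gives $D_1=o(1)$ on $[t,t']$. So only $o(1)$ class-1 jobs are present at $t'$.

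Consider a subinterval of $[t',\tau]$ during which a given follower always holds a class-1 task. All its high rings there, except possibly the first, complete class-1 tasks. Since $p<1$, the number of class-1 jobs remains $o(1)$ on $[t',\tau]$.

*Class 2.* Consider a subinterval of $[t',\tau]$ on which $D_2>0$. Let $z$ be the time that the leader spends on high tasks in it. This time consists of separate periods whose number is bounded in probability, because each new period requires a low ring. The leader therefore completes $z+o(1)$ high tasks, of which at most $pz+o(1)$ are of class 1.

Each class-2 completion by the leader finishes a job already served by $j'$, and so cancels a task at $j$. Each cancellation at $j'$ concerns a class-1 job served by the leader, so these number at most $pz+o(1)$. The followers' own completion counts differ by $o(1)$. Thus $D_1+D_2$ increases over the subinterval by at most
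$$pz-(1-p)z+o(1)\le o(1).$$
The same argument applies when $D_2<0$. Hence $D_2=o(1)$ throughout, and $N(\tau)=o(1)$.

After $\tau$, each server on high tasks empties its high queue within time $o(1)$ and starts a low task. W.h.p. no low clock rings in this time. The followers do no low work on $(t,\tau)$, so w.h.p. the cycle has no second low departure.

In case (ii) the initial differences are zero. Every error above is then $O(\sqrt\varepsilon)$ in probability, which gives the last claim. ∎

Let $C$ be the number of first completions of low jobs in the cycle, and put $Y=\min(C,2)-1$.

**Lemma 6.** *There are constants $\eta,c>0$ such that $\liminf_{\varepsilon\to0}EY\ge c$ whenever $N(0)=o(1)$.*

*Proof.* Let $z$ be the leader's time on high tasks during $[0,\tau]$. Each high job needs two completions, and $N=o(1)$ at times $0$ and $\tau$. So $2(1-\eta)\tau=2(\tau-t)+z+o(1)$, that is,
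$$z+2\eta\tau=2t+o(1). \tag{28}$$

*A loss is rare.* If $C=0$, then $G(0)\ge1$, $s>\tau$ and $z=0$. By (28), $s\ge t/\eta-o(1)$. Hence $P(C=0)\le2\eta+o(1)$.

*A gain is not rare.* Put $a=1/6000$ and take $\eta<a/10$. The event
$$\mathcal E=\{a\le s\le2a,\ 1\le t\le2\}$$
has probability at least some $q>0$ that does not depend on $\eta$, $\varepsilon$ or $G(0)$. We condition on $s$, $t$ and the leader's identity, and work on $\mathcal E$. Since $z\le\tau-s$, (28) gives $(1+2\eta)\tau\ge2t+a-o(1)$. So $\tau>2t$ w.h.p.

We count cancellations at the leader during $[t,2t]$. A completion made by a follower that holds a class-1 task is either of class 1, or of a class-2 task during which a class-1 job arrived. There are $2pt+o(1)$ class-1 jobs up to time $2t$. So each follower makes at most $4pt+o(1)$ such completions. These occur at rate one, so by the martingale law of large numbers each follower holds a class-1 task for time at most $4pt+o(1)$ in $[t,2t]$.

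The system is therefore free of class-1 jobs for time at least $t-8pt-o(1)\ge1/2-o(1)$. So at least $1/32-o(1)$ class-1 arrivals find no other class-1 job.

After such an arrival, the next four high rings are those of $j,j,j',j'$, in this order, with probability $3^{-4}$. In that case both followers complete the job, and the leader's task is cancelled. Each of these jobs departs before the next such arrival. The martingale law of large numbers thus gives at least $1/2592-o(1)$ cancellations at the leader.

If the leader served high tasks throughout $[s,2t]$, we would have
$$X_0(2t)\le2t-(2t-s)-\tfrac1{2592}+o(1)\le\tfrac1{3000}-\tfrac1{2592}+o(1),$$
which is negative w.h.p. So w.h.p. the leader starts its next low task at some time $s'\le2t$.

With conditional probability $1-e^{-1}$, its low clock rings in $(s',s'+1]$. If $\tau$ preceded this ring, then $z=s'-s\le2t-a$ and $\tau\le5$. Then (28) would give $a\le10\eta+o(1)$, which fails w.h.p. Hence $P(C\ge2)\ge q(1-e^{-1})-o(1)$.

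It remains to choose $\eta<a/10$ so small that $c=q(1-e^{-1})-2\eta>0$. ∎

### C. Proof of Theorem 3

Fix $\eta$ as in Lemma 6. If the theorem fails, there is a sequence of stable systems with $\varepsilon\to0$ and $\delta=1-\sigma_3\to0$. Start each in steady state. Couple it with a saturated system that has the same initial jobs, high arrivals and clocks.

*Step 1: the two systems agree w.h.p. on any fixed interval $[0,U]$.* Their completions agree until a server of the original system is idle. Since $\sigma_3<1$, we have $\lambda_3\le\varepsilon$. After a server is found idle, no low job arrives in the next unit of time with probability at least $1/e$. In that case its queue is dominated by an initially empty M/M/1 queue of load $1-\eta$, so its expected idle time in that unit is at least $\eta$. By (2),
$$\frac\eta e\,P(\text{some server is idle in }[0,U])\le3\delta(U+1)\to0 .$$

*Step 2: the high queues are tight.* In this step only, use unscaled units in the original system. Let
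$$h=X_j^2+\frac2\varepsilon X_j\mathbf 1\{j\text{ serves a low task}\}.$$
Low service starts only when $X_j=0$, and cancellations do not increase $h$. Hence $\mathcal Lh\le-2\eta X_j+2+2/\varepsilon$, and (D1) gives $\varepsilon EX_j\le2/\eta$. Any two servers together hold every job. By Step 1, the scaled saturated system therefore satisfies
$$P(N(u)>y)\le\frac4{\eta y}+o(1)\quad\text{for each fixed }u\text{ and }y. \tag{29}$$

*Step 3: a cycle with small $N$ begins within a tight time.* In the saturated system, let $\zeta$ be the first time at which all servers are on low tasks and $N\le\varepsilon^{1/4}$. From any state with $N\le y$, consider the following sequence of events.

1. No low clock rings for time $y'=(y+1)/\eta$. W.h.p. all servers are then on low tasks.
2. The leader's low clock rings within one unit of time. If $G=0$, any server may be used. No other low ring occurs in that unit or for a further time $(y+y'+2)/\eta$. W.h.p. the leader empties its high queue and returns to low work. When it emptied its queue it had served every high job present, so the followers had served none of them. Thus case (ii) of Lemma 5 now holds.
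3. The next low departure occurs within one unit of time.

By Lemma 5 and (27), there are $L=L(y)<\infty$ and $q'=q'(y)>0$ such that, for small $\varepsilon$, we have $P(\zeta\le L)\ge q'$ from every such state.

Inspect the system at times $0,L,\dots,(m-1)L$. By (29) and Markov's inequality, at least half of these times have $N\le y$, except with probability $8/(\eta y)+o(1)$. The Markov property gives
$$P(\zeta>mL)\le\frac8{\eta y}+(1-q')^{m/2}+o(1).$$
Taking $y$ and then $m$ large shows that $\zeta$ is tight. In particular,
$$\lim_{U\to\infty}\frac1U\limsup_{\varepsilon\to0}E\min(\zeta,U)=0. \tag{30}$$

*Step 4: $G$ has positive drift.* Run successive cycles from $\zeta$, with values $Y_1,Y_2,\dots$. Let $\nu$ be the number begun by time $U$. Each cycle contains a low ring, so $\nu$ is at most one plus a Poisson variable of mean $3U$.

By induction using Lemma 5, each fixed cycle starts with $N=o(1)$. Apply Lemma 6 at the start of each of the first $m$ cycles. Then let $m\to\infty$, using the bound on $\nu$. This gives
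$$E\sum_{l\le\nu}Y_l\ge c\,E\nu-o(1).$$

W.h.p. each of these cycles has exactly one low departure. A completed cycle then changes $G$ by at least $Y_l$, and the unfinished cycle changes it by at least $-1\ge Y_\nu-2$. Before $\zeta$, and on the exceptional event, we bound the change in $G$ by the number of low rings. Thus
$$E[G(U)-G(0)]\ge c\,E\nu-3E\min(\zeta,U)-2-o(1). \tag{31}$$

By (27), a cycle has length at most $2t/\eta+o(1)$, where $t$ has conditional mean at most $5/6$. Take $m=\lfloor\eta U/10\rfloor$. By Markov's inequality, the first $m$ cycles take less than $U/2$ with conditional probability at least $1/2-o(1)$. For large $U$, we also have $P(\zeta\le U/2)\ge1/2$ for small $\varepsilon$. So $E\nu\ge m/4-o(1)$.

By (30), for a large fixed $U$ the right side of (31) has a positive lower limit. By Step 1 and the bound by the number of low rings, the same holds for $E[G(U)-G(0)]$ in the original system. But there $G(U)$ and $G(0)$ have the same law and an integrable difference, so this mean is zero. This contradiction proves the theorem. ∎
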